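# A DICHOTOMY FOR INFERENCE IN HIDDEN NULL RECURRENT TIME SERIES

Claude

*Autonomous unpublished manuscript*

An unobserved null recurrent Markov chain changes the law of an otherwise iid sequence whenever it visits a small set. We assume that the changed laws have densities with respect to the noise law, and that the recurrence time has a finite moment of some positive order. From the ranks of past observations we construct weights, the same for all models, whose sum is either finite or asymptotically proportional to the hidden number $T(n)$ of regenerations. In the first case the law of the data is absolutely continuous with respect to that of pure noise, unless the model satisfies one explicit critical equation. In the second case the weights place all but an arbitrarily small fraction of the visits in a list of length $O(T(n))$. Under $\beta$-null recurrence and second moment conditions, parameters identified by a linear moment relation then have asymptotically normal estimators with the rate $T(n)^{-1/2}$ of an observed chain. For bounded positive signals in Gaussian noise, and for random coin tossing, a single threshold separates the two cases. It is zero if $\beta>1/2$ and for the Gaussian random walk.

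*AMS 2020 subject classifications.* Primary 62M05, 62G10; secondary 60J05, 60G30.

*Key words and phrases.* Hidden Markov model, null recurrence, split chain, ranks, random coin tossing, phase transition.

## 1. Introduction

Estimation theory for null recurrent time series has mostly assumed that the recurrent process is observed. Karlsen and Tjøstheim (2001) showed that the number $T(n)$ of regenerations then acts as the sample size, and that the observed number of visits to a small set can stand in for it. This principle underlies later work on the transfer function model $Z_t=f(X_t)+W_t$ [Karlsen, Myklebust and Tjøstheim (2007)], on nonlinear regression [Li, Tjøstheim and Gao (2016)] and on the recurrence index [Bertail, Clémençon and Fernández (2024)]. Karlsen and Tjøstheim also proposed regime models with null recurrent states. A regime is seldom observed, however, and the standard theory of hidden Markov models [e.g., Bickel, Ritov and Rydén (1998), Abraham, Gassiat and Naulet (2023)] relies on ergodicity.

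We ask what is left of the principle when the chain is hidden and affects the data only while it is in a small set $C$. An instance is the transfer function model with iid noise, an unobserved random walk as input, and a compactly supported $f$. The visits to $C$ have density zero, so all finite-dimensional empirical distributions have the same limits as for pure noise. One might expect a range of signal strengths in which the chain can be detected but inference is slow, with rates that improve gradually as the signal grows.

We prove that the change is abrupt. Suppose that the emission laws have densities with respect to the noise law and that the recurrence time has some positive moment. Leave aside the models satisfying the critical equation $\gamma=1$ of Section 3.2. Then there are only two possibilities.

* The law of the data is absolutely continuous with respect to that of pure noise. No consistent test for the presence of the chain exists.
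* One fixed rank statistic is asymptotically proportional to $T(n)$. Its terms locate all but an arbitrarily small fraction of the visits within $O(T(n))$ time points. Under $\beta$-null recurrence they also give estimators with rate $T(n)^{-1/2}$ for the moment parameters of Section 5.

The rank statistic uses no knowledge of the chain, the signal or the noise law.

The closest earlier work is on random coin tossing, where a coin has bias $\theta$ at the epochs of a renewal process and is fair at other times. Let $u_n$ be the renewal probabilities. Harris and Keane (1997) proved singularity with respect to fair tossing if $\sum u_n^2=\infty$, and absolute continuity for small $\theta$ otherwise. Levin, Pemantle and Peres (2001) used long runs of heads to exhibit a phase transition in $\theta$ for certain square summable sequences. For a known renewal law they reconstructed $\theta$ when $\sum u_n^2=\infty$, and for sufficiently large $\theta$ in their examples. These are consistency results, and they leave open what can be estimated just above the transition. For every $\beta$-null recurrent renewal law we obtain the optimal rate at all $\theta\in(0,1)$ above the transition. Related detection problems for paths in graphs are treated by Arias-Castro, Candès, Helgason and Zeitouni (2008).

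For a renewal process our likelihood ratio is the partition function of a disordered pinning model at the annealed critical point [Lacoin (2010)]. For regularly varying renewal laws, $\sum u_n^2=\infty$ is the criterion for relevance of weak disorder [Berger and Lacoin (2018)]. We borrow an important idea from the related theory of directed polymers. To prove that strong disorder implies very strong disorder, Junk and Lacoin (2024, 2025) produce large point-to-point partition functions, concatenate them, and look for the result along a planted path. Theorem 3.1 and Lemma 4.2 adapt this scheme. Lemma 3.2 is a counterpart of the localization theorems of Carmona and Hu (2006) and Yoshida (2010); our proof works for general Harris chains without moment conditions on the emissions. To our knowledge the dichotomy in this setting, the rank weights and the estimation results are new.

Section 2 explains the argument informally. In Section 3 we show that, off the critical equation, singularity is always caused by a pattern of finite length. The weights and the dichotomy are the subject of Section 4, and estimation is treated in Section 5. Thresholds for two families of models are derived in Section 6.

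## 2. Motivation and outline of the argument

Consider $Z_t=\theta1_C(X_t)+W_t$ with zero-mean noise, where $T(n)$ is roughly $n^\beta$. If $\{X_t\}$ were observed, averaging over the visits would estimate $\theta$ with an error of order $n^{-\beta/2}$. In a sum over all observations, the signal has order $n^\beta$ and the noise has order $n^{1/2}$. The relative error $n^{1/2-\beta}$ is larger than $n^{-\beta/2}$ for every $\beta<1$, and for a random walk it does not tend to zero.

A kernel estimator discards the times at which the chain is far away. We need a substitute $w_t$ for the kernel weight, computed from $Z_1,\dots,Z_{t-1}$. It should be of order one at a typical visit. Its sum over an excursion from $C$ should have finite mean, although the length of the excursion does not.

Suppose that some block of observations is far more likely to occur between two regenerations than in pure noise. We call such a block a signature. Because it ends in a regeneration, it can be repeated, and a stretch containing many regenerations will contain a run of signatures too long to be explained by noise. Looking back from a typical visit, we see such runs on every large scale. Looking back from deep inside an excursion, we find a long window containing only noise. We therefore let $w_t$ be the weakest evidence found over all backward windows.

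The main difficulty is to show that signatures exist. Singularity supplies events that are likely under the model and unlikely under noise, but the cost of ending them in a regeneration could cancel the gain. Lemma 3.2 rules this out. When $\gamma>1$, evidence cannot grow without bound unless the conditional probability of being in $C$ keeps returning to a fixed positive level.

## 3. Markov theory for the hidden chain

### 3.1. Notation and the model

Let $\{X_t,t\ge1\}$ be a Harris recurrent chain on $(E,\mathscr E)$ with transition probability $P$. Fix a set $C$ of positive invariant measure, a constant $b\in(0,1]$ and a probability measure $\nu$ such that
$$P(x,\cdot)\ge b\,\nu(\cdot),\qquad x\in C. \tag{3.1}$$
Throughout, $X_1$ has law $\nu$. The split chain $\{X_t,Y_t\}$ [Nummelin (1984), Chapter 4] has $Y_t=1$ with probability $b1_C(X_t)$, given $X_t$ and the past, and $Y_t=0$ otherwise. When $Y_t=1$, the chain restarts from $\nu$ independently of the past.

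Let $\tau_0=0$, let $\tau_1<\tau_2<\cdots$ be the times with $Y_t=1$, and put
$$S=\tau_1,\qquad T(n)=\sum_{t=1}^nY_t,\qquad T_C(n)=\sum_{t=1}^n1_C(X_t),\qquad u_n=\mathbf P(Y_n=1),$$
with $u_0=1$. The invariant measure is $\pi(A)=\mathbf E\sum_{t=1}^S1_A(X_t)$.

Given the split chain, the observations $Z_t$ are independent real variables with laws $G_{X_t}$. Thus the cycles $\{(X_t,Y_t,Z_t),\tau_{k-1}<t\le\tau_k\}$ are iid. We write $\mathscr F_n=\sigma(Z_1,\dots,Z_n)$, and $\mathbf E_x$ for expectation when $X_1=x$. Constants $c,c_1,\dots$ are positive and may change from one proof to the next. The following two conditions are always assumed.

$A_0$. There is a law $F$ such that $G_x(dz)=\lambda(x,z)F(dz)$, with $\lambda$ jointly measurable and $\lambda(x,\cdot)=1$ for $x\notin C$.

$A_1$. $\mathbf ES=\infty$, and $\mathbf ES^p<\infty$ for some $p\in(0,1)$.

For limit distributions we use a stronger condition, which is $\beta$-null recurrence [Karlsen and Tjøstheim (2001), Theorem 3.1].

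$A_2$. $\mathbf P(S>n)$ is regularly varying with index $-\beta$, where $0<\beta<1$.

Under $\mathbf P_F$ the $Z_t$ are iid with law $F$. The relations $\mathbf P\ll\mathbf P_F$ and $\mathbf P\perp\mathbf P_F$ refer to the laws of the infinite observed sequence.

The number of visits to $C$ in a cycle is geometric with mean $1/b$, so
$$T_C(n)/T(n)\to1/b,\qquad T(n)/n\to0\qquad\text{a.s.} \tag{3.2}$$
Put $v_n=1/\mathbf E\min(1,S/n)$. Markov's inequality, applied to $\sum_{j\le k}\min\{1,(\tau_j-\tau_{j-1})/n\}$ and to $e^{-\tau_k/n}$, gives the first two of the bounds
$$\mathbf P(T(n)<k)\le k/v_n,\qquad \mathbf P(T(n)\ge k)\le e^{1-k/(2v_n)},\qquad v_n\ge n^p/\mathbf ES^p. \tag{3.3}$$
The third follows from $\min(1,y)\le y^p$. In particular $T(n)/v_n$ is tight in $(0,\infty)$.

REMARK 3.1. In forming ranks, ties are broken by independent uniform variables $U_t$. The ranks are then those of $F(-\infty,Z_t)+U_tF\{Z_t\}$. These variables determine the $Z_t$, and they follow the same model with uniform noise and the same likelihood ratios. In proofs we may therefore take $F$ uniform on $[0,1]$. Vector observations are covered by coding them as real numbers through a fixed Borel isomorphism.

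### 3.2. The likelihood ratio and its second moment

Define
$$L_n(z_1,\dots,z_n)=\mathbf E\prod_{t=1}^n\lambda(X_t,z_t),\qquad H_n(z_1,\dots,z_n)=\mathbf E\Big[Y_n\prod_{t=1}^n\lambda(X_t,z_t)\Big].$$
When no argument is shown, these functions are evaluated at the data. On $\mathscr F_n$ they are the densities of $\mathbf P$ and $\mathbf P(\,\cdot\cap\{Y_n=1\})$ with respect to $\mathbf P_F$. Inserting the factor $Y_n$ in $H_{n+m}$ gives
$$H_{n+m}\ge H_n\,H_m(Z_{n+1},\dots,Z_{n+m}). \tag{3.4}$$
The difference $L_n-H_n/b$ is the contribution of $\{X_n\notin C\}$ to $L_n$, and it does not depend on $z_n$. Integrating out $z_n$ yields
$$L_n-H_n/b=L_{n-1}-\mathbf E_F(H_n/b\mid\mathscr F_{n-1}). \tag{3.5}$$

Let $\{X_t',Y_t'\}$ be an independent copy of the split chain, and let $\tau^*\le\infty$ be the first $t\ge1$ with $Y_t=Y_t'=1$. Put
$$\Lambda(x,x')=\int\lambda(x,z)\lambda(x',z)F(dz),\qquad \gamma=\mathbf E\Big[\prod_{t=1}^{\tau^*}\Lambda(X_t,X_t');\ \tau^*<\infty\Big]\in[0,\infty].$$
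We call the model *critical* if $\gamma=1$. For random coin tossing this is the equation $\theta^2\sum_{n\ge1}u_n^2=1$, when $\theta\ne0$.

LEMMA 3.1. *Let $h_n=\mathbf E_FH_n^2$.*

(i) *$\gamma\le1$ if and only if $h_n\le1$ for all $n$. In that case $\mathbf E_FL_n^2\le1+n/b^2$.*

(ii) *If $\gamma<1$, then $\mathbf P\ll\mathbf P_F$.*

PROOF. By Fubini's theorem, $h_n=\mathbf E[Y_nY_n'\prod_{t\le n}\Lambda(X_t,X_t')]$. Let $\gamma_j$ be the contribution of $\{\tau^*=j\}$ to $\gamma$. Decomposing at $\tau^*$ gives $h_n=\sum_{j=1}^n\gamma_jh_{n-j}$, with $h_0=1$. Hence
$$\sum_{n\ge0}h_ns^n=\sum_{k\ge0}\Big(\sum_{j\ge1}\gamma_js^j\Big)^k,\qquad 0<s\le1.$$
If $\gamma\le1$, induction gives $h_n\le1$. If $\gamma>1$, the series diverges for some $s<1$, so some $h_n$ exceeds 1. If $\gamma<1$, then $\sum h_n<\infty$.

By (3.5) and orthogonality of martingale increments, $\mathbf E_FL_n^2\le1+b^{-2}\sum_{t=1}^nh_t$. This completes (i). It also shows that $\{L_n\}$ is uniformly integrable under $\mathbf P_F$ when $\gamma<1$, which is (ii). □

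DEFINITION 3.1. The chain is *visible* if $\gamma\ne1$ and $\mathbf P$ is not absolutely continuous with respect to $\mathbf P_F$.

By Lemma 3.1, a visible chain has $\gamma>1$. The definition says nothing about the speed at which evidence accumulates.

### 3.3. Recurrence of the filter

Put
$$q_n=\mathbf P(X_n\in C\mid\mathscr F_n)=\frac{H_n}{bL_n},\qquad \bar q_n=\mathbf E(q_n\mid\mathscr F_{n-1}).$$
Then (3.5) reads
$$L_n(1-q_n)=L_{n-1}(1-\bar q_n)\qquad\mathbf P\text{-a.s.} \tag{3.6}$$

We use Lévy's extension of the Borel–Cantelli lemma in the following form [Freedman (1973)]. For a uniformly bounded nonnegative adapted sequence, the series of its terms and the series of their conditional means given the past almost surely converge or diverge together. Where they diverge, the ratio of their partial sums tends to 1.

LEMMA 3.2. *If $\gamma>1$, then $\sup_nL_n<\infty$ $\mathbf P$-a.s. on the event $\Omega_0=\{q_n\to0\}$.*

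PROOF. By Lemma 3.1 there are $m$ and $K<\infty$ with $\mu=\mathbf E_F(H_m\wedge K)^2>1$. Let $\zeta_n=H_m(Z_{n+1},\dots,Z_{n+m})\wedge K$. By (3.6), $L_{t-1}/L_t\ge1-q_t$. Together with (3.4), this gives
$$q_{n+m}\ge q_n\zeta_n\frac{L_n}{L_{n+m}}\ge(1-o(1))\,q_n\zeta_n\qquad\text{on }\Omega_0. \tag{3.7}$$

If the chain avoids $C$ at times $n+1,\dots,n+m$, the corresponding observations are iid with law $F$, given the chain and $\mathscr F_n$. Hence, for $n\ge N$,
$$\mathbf E(\zeta_n^2\mid\mathscr F_n)\ge\mu\Big\{1-\sum_{t=n+1}^{n+m}\mathbf E(q_t\mid\mathscr F_n)\Big\}\ge\mu\Big\{1-m\,\mathbf E\Big(\sup_{t>N}q_t\Bigm|\mathscr F_n\Big)\Big\}.$$
Let $n\to\infty$, using martingale convergence, and then let $N\to\infty$. We obtain
$$\liminf_n\mathbf E(\zeta_n^2\mid\mathscr F_n)\ge\mu\qquad\text{a.s. on }\Omega_0. \tag{3.8}$$

Fix $i\in\{1,\dots,m\}$ and put $n_j=i+jm$. The variable $q_{n_j}^2\zeta_{n_j}^2$ is bounded by $K^2$ and is $\mathscr F_{n_{j+1}}$-measurable. On $\Omega_0\cap\{\sum_jq_{n_j}^2=\infty\}$, Lévy's lemma, (3.7) and (3.8) give
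$$\liminf_{J\to\infty}\ \frac{\sum_{j\le J}q_{n_{j+1}}^2}{\sum_{j\le J}q_{n_j}^2}\ge\mu>1\qquad\text{a.s.}$$
But the numerator and the denominator differ by at most 1, so this event is null. Since $i$ was arbitrary, $\sum q_n^2<\infty$ a.s. on $\Omega_0$.

By Lévy's lemma again, $\sum\mathbf E(q_n^2\mid\mathscr F_{n-1})<\infty$ a.s. on $\Omega_0$. The martingale $\sum(q_n-\bar q_n)$ therefore converges there. When $q_n\le1/2$, (3.6) gives
$$\log(L_n/L_{n-1})\le q_n-\bar q_n+q_n^2,$$
and the lemma follows by summation. □

### 3.4. Signatures

DEFINITION 3.2. A Borel set $B\subset R^m$ is a *signature of order* $d>0$ if, for some $a\in(0,1)$,
$$\mathbf P\{(Z_1,\dots,Z_m)\in B,\ Y_m=1\}>a\qquad\text{and}\qquad F^m(B)<a^d. \tag{3.9}$$
It is a *rank signature* if membership of $B$ depends only on the ranks of the $m$ coordinates.

THEOREM 3.1. *A visible chain has signatures of every order.*

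PROOF. Under $\mathbf P$, the likelihood ratio converges a.s. in $(0,\infty]$, and its limit is a.s. finite if and only if $\mathbf P\ll\mathbf P_F$ [Shiryaev (1996), Section VII.6]. Thus $\mathbf P(L_n\to\infty)>0$. By Lemma 3.2 there is a $\delta\in(0,1)$ with
$$\mathbf P(L_n\to\infty,\ \limsup q_n>\delta)>\delta.$$
Put $a_0=b\delta^2$. Given $d$, take $y>(2/a_0)^d$ and define
$$\rho=\inf\{n\ge1:L_n\ge y,\ q_n\ge\delta\}.$$
Choose $N$ with $\mathbf P(\rho\le N)>\delta$. Then
$$\mathbf P(\rho\le N,\ Y_\rho=1)=\mathbf E(bq_\rho;\rho\le N)\ge a_0,\qquad \mathbf P_F(\rho\le N)\le1/y,$$
the second bound being the maximal inequality for $L_n$.

Apply the stopping rule $k$ times in succession, each time to the observations following the previous stop. Let $B_{k,m}\subset R^m$ be the set on which each application stops within $N$ steps and the last stops at time $m$. By independence, $F^m(B_{k,m})\le y^{-k}$. By regeneration,
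$$\sum_{m\le kN}\mathbf P\{(Z_1,\dots,Z_m)\in B_{k,m},\ Y_m=1\}\ge a_0^k.$$
If $2^k>kN$, one of these terms exceeds $a=(a_0/2)^k$. Since $y^{-k}<a^d$, the corresponding set satisfies (3.9). □

Null recurrence lets us dispense with knowledge of $F$. The chain produces long stretches of almost pure noise at subexponential cost, and these can serve as a reference sample.

LEMMA 3.3. *If there is a signature of order $d$, there is a rank signature of order $d$.*

PROOF. Take $F$ uniform, and let $m,B,a$ satisfy (3.9). By inner regularity we may take $B$ compact. Denote the first probability in (3.9) by $a_1$, so that $a_1>a$. Let $B^\delta$ be the closed $\delta$-neighborhood of $B$ in the maximum norm. Choose $\delta>0$ with $F^m(B^{2\delta})<a^d$, and then $c>0$ with $e^{-2\delta^2}<a^{cd}$.

For an integer $l$, put $j=\lfloor cl\rfloor$, and let $\widehat F_l$ be the empirical distribution function of $z_1,\dots,z_l$. Let $B^*\subset R^{l+jm}$ be the set on which each of the $j$ successive blocks of length $m$ in
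$$\big(\widehat F_l(z_{l+1}),\dots,\widehat F_l(z_{l+jm})\big)$$
belongs to $B^\delta$. Membership of $B^*$ depends only on ranks. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] states that $\mathbf P_F(\sup|\widehat F_l-F|>\delta)\le2e^{-2l\delta^2}$. Hence, for all large $l$,
$$F^{l+jm}(B^*)\le2e^{-2l\delta^2}+F^m(B^{2\delta})^j<a^{jd}.$$

By (3.2) and the Glivenko–Cantelli theorem, $\sup|\widehat F_l-F|\to0$ $\mathbf P$-a.s. The events $\{Y_l=1,\ \sup|\widehat F_l-F|\le\delta\}$ therefore occur infinitely often. By the Borel–Cantelli lemma their probability is at least $l^{-2}$ for infinitely many $l$. For large $l$ of this kind, regeneration gives
$$\mathbf P\{(Z_1,\dots,Z_{l+jm})\in B^*,\ Y_{l+jm}=1\}\ge l^{-2}a_1^j>a^j.$$
Thus $B^*$ satisfies (3.9) with $a^j$ in place of $a$. □

## 4. Asymptotics with rank weights

Fix an enumeration $(m_i,B_i)$, $i\ge1$, of all pairs in which $B_i$ is a nonempty set of permutations of $\{1,\dots,m_i\}$. Put $\varepsilon_i=|B_i|/m_i!$. All intervals of time below are intervals of integers.

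For an interval $I$, let $R_i(I)$ be the largest $j\ge0$ such that $I$ contains $j$ adjacent disjoint blocks of length $m_i$, each having its within-block rank vector in $B_i$. Define
$$V(I)=1\vee\max_{i\le|I|}2^{-i}\varepsilon_i^{-R_i(I)},\qquad w_t=\min_{1\le l\le t}\ l^{-5}\,V\big((t-l,t)\big), \tag{4.1}$$
with $V(\varnothing)=1$. The function $V$ increases with $I$. The weight $w_t$ lies in $(0,1]$ and depends only on the ranks of $Z_1,\dots,Z_{t-1}$.

LEMMA 4.1. *If $|I|\le l$, then*
$$\mathbf E_F\min\{1,l^{-5}V(I)\}\le\psi(l)\stackrel{\rm def}{=}l^{-5}(1+5l\log l).$$
*In particular, $\mathbf E_F\sum_tw_t\le\sum_l\psi(l)<2$.*

PROOF. For $j\ge1$ we have $\mathbf P_F(R_i(I)\ge j)\le l\varepsilon_i^j$. Hence $\mathbf P_F(V(I)\ge y)\le\sum_il2^{-i}/y=l/y$ for $y>1$. Integration over $1<y<l^5$ gives the first assertion. For the second, take $l=t$ in (4.1). □

The weights depend on the whole past, so their sums over cycles are not independent. We compare them with a stationary version. Extend the cycles to a two-sided iid sequence, keeping $\tau_0=0$. Let $\mathscr G_t=\sigma\{(X_s,Y_s,Z_s),s\le t\}$ and
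$$\widetilde w_t=\inf_{l\ge1}\ l^{-5}\,V\big((t-l,t)\big).$$

LEMMA 4.2. *Suppose that there is a signature of order $12/p$. Then, almost surely, $\widetilde w_t>0$ for all $t\ge1$, and $w_t=\widetilde w_t$ for all large $t$.*

PROOF. By Lemma 3.3, some pair $(m_i,B_i)$ satisfies (3.9) with $d=12/p$. For large $k$, let $j$ be the largest integer with $a^j\ge k^{-1/2}$.

From the cycles $1,\dots,k$ form $\lfloor k/(jm_i)\rfloor$ disjoint groups of $jm_i$ consecutive cycles. Each group contains at least $jm_i$ observations. By regeneration, it begins with $j$ blocks having rank vectors in $B_i$ with probability at least $a^j$. The groups are independent, so
$$\mathbf P\{R_i((0,\tau_k])<j\}\le\exp\{-k^{-1/2}\lfloor k/(jm_i)\rfloor\}.$$
This is summable in $k$, because $j=O(\log k)$. Also $\varepsilon_i^{-j}\ge a^{-dj}\ge a^dk^{6/p}$. Hence $V((0,\tau_k])\ge2^{-i}a^dk^{6/p}$ for all large $k$, a.s.

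By $A_1$ and the Marcinkiewicz–Zygmund law, $\tau_k/k^{1/p}\to0$ a.s. Taking $k=\lfloor l^p\rfloor$ gives the first of the bounds
$$V((0,l])\ge cl^6,\qquad V((-l,0])\ge cl^6\qquad\text{for all large }l,\text{ a.s.} \tag{4.2}$$
The second is obtained in the same way from the cycles $-k+1,\dots,0$.

For fixed $t\ge1$, the second bound shows that $l^{-5}V((t-l,t))\to\infty$. Thus $\widetilde w_t>0$. If $l>t$, the interval $(t-l,t)$ is the union of $(t-l,0]$ and $(0,t-1]$, and one of these has at least $(l-1)/2$ points. For large $t$, (4.2) therefore gives $l^{-5}V((t-l,t))\ge1\ge w_t$ for all $l>t$. Hence $\widetilde w_t=w_t$. □

Define
$$\pi_w(A)=\mathbf E\sum_{t=1}^S\widetilde w_t1_A(X_t).$$
The next lemma shows that weighting replaces the infinite invariant measure by an equivalent finite measure.

LEMMA 4.3. *Suppose that there is a signature of order $12/p$. Then $\pi_w$ is finite and equivalent to $\pi$. Let $\phi_t=\phi(Z_t,\dots,Z_{t+r})$, where $\sup_x\mathbf E_x\phi_1^2<\infty$. Then*
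$$\overline U_k(\phi)=\sum_{\tau_{k-1}<t\le\tau_k}\widetilde w_t|\phi_t|$$
*is a stationary ergodic square integrable sequence, and*
$$\frac1{T(n)}\sum_{t=1}^nw_t\phi_t\to\int\mathbf E_x\phi_1\ \pi_w(dx)\qquad\text{a.s.} \tag{4.3}$$

PROOF. The variable $\overline U_k(\phi)$ is a fixed function of the shifted iid sequence of cycles. This gives stationarity and ergodicity.

Let $\rho_0=0$, and let $\rho_1<\rho_2<\cdots$ be the positive times of visits to $C$. Each $t\in(0,S]$ can be written uniquely as $\rho_i+l$, with $i\ge0$ and $l\ge1$ such that
$$\Omega_{il}=\{\rho_i<S,\ \rho_{i+1}\ge\rho_i+l\}$$
occurs. We have $\mathbf P(\Omega_{il})\le(1-b)^i$. On $\Omega_{il}$, given the split chain, the observations in $(\rho_i,\rho_i+l)$ are iid with law $F$.

Both $\widetilde w_t$ and the event $\Omega_{il}\cap\{\rho_i+l=t\}$ are $\mathscr G_{t-1}$-measurable, and $\mathbf E(\phi_t^2\mid\mathscr G_{t-1})\le c$. Since $\widetilde w_t^2\le\widetilde w_t$, Lemma 4.1 gives
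$$\mathbf E\big[\widetilde w_{\rho_i+l}^2\,\phi_{\rho_i+l}^2;\ \Omega_{il}\big]\le c(1-b)^i\psi(l).$$
The square roots of these bounds are summable over $i$ and $l$. By Minkowski's inequality, $\mathbf E\overline U_1(\phi)^2<\infty$.

Taking $\phi=1$ shows that $\pi_w$ is finite. It is equivalent to $\pi$ because $\widetilde w_t>0$. Conditioning on $\mathscr G_{t-1}$ and $X_t$ shows that $\mathbf E\sum_{t=1}^S\widetilde w_t\phi_t$ is the integral in (4.3). The incomplete last cycle contributes at most $\overline U_{T(n)+1}(\phi)$, which is $o(T(n)^{1/2})$ a.s. Now (4.3) follows from the ergodic theorem and Lemma 4.2. □

We can now prove the dichotomy.

THEOREM 4.1. *Assume $A_0$ and $A_1$.*

(a) *If the chain is not visible, that is, if $\mathbf P\ll\mathbf P_F$ or $\gamma=1$, then $\sum_{t\ge1}w_t<\infty$ a.s.*

(b) *If the chain is visible, then $\mathbf P\perp\mathbf P_F$ and*
$$\frac1{T(n)}\sum_{t=1}^nw_t\to\pi_w(E)\in(0,\infty)\qquad\text{a.s.} \tag{4.4}$$
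*Moreover, for each $\varepsilon>0$ there is a $\delta>0$ such that the lists $D_n=\{t\le n:w_t\ge\delta\}$ satisfy, almost surely,*
$$|D_n|=O(T(n)),\qquad \lim_n\frac1{T_C(n)}\sum_{t\in D_n}1_C(X_t)\ge1-\varepsilon. \tag{4.5}$$

PROOF. By Lemma 4.1, $\sum w_t<\infty$ $\mathbf P_F$-a.s. This proves (a) when $\mathbf P\ll\mathbf P_F$. If $\gamma=1$, Lemma 3.1 and the Cauchy–Schwarz inequality give
$$\mathbf Ew_t=\mathbf E_FL_tw_t\le\{(1+t/b^2)\psi(t)\}^{1/2},$$
which is summable.

If the chain is visible, Theorem 3.1 supplies a signature of order $12/p$. Then (4.4) is (4.3) with $\phi=1$, and the event $\{\sum w_t=\infty\}$ separates $\mathbf P$ from $\mathbf P_F$. The first part of (4.5) holds because $|D_n|\le\delta^{-1}\sum_{t\le n}w_t$. By Lemma 4.2, (3.2) and the ergodic theorem, the limit in the second part exists and equals
$$b\,\mathbf E\sum_{t=1}^S1(X_t\in C,\ \widetilde w_t\ge\delta).$$
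Since $\widetilde w_t>0$, this increases to $b\pi(C)=1$ as $\delta\downarrow0$. □

COROLLARY 4.1. *The chain is visible if and only if there is a signature of order $12/p$.*

PROOF. Necessity is Theorem 3.1. If such a signature exists, then $\sum w_t=\infty$ a.s. by Lemma 4.3, which excludes case (a) of Theorem 4.1. □

REMARK 4.1. Reject pure noise as soon as $\sum_{t\le n}w_t>2/\alpha$. By Lemma 4.1 this sequential test has level at most $\alpha$ for every $F$. It has power one against every visible chain.

REMARK 4.2. Relation (4.4) gives $\sum_{t\le n}w_t$ the role that $T_C(n)$ has for an observed chain. Under $A_2$, $\log T(n)/\log n\to\beta$ a.s. [Karlsen and Tjøstheim (2001), Lemma 3.4]. For a visible chain, $\log(\sum_{t\le n}w_t)/\log n$ is therefore a strongly consistent estimator of $\beta$.

For signals of one sign, no other procedure can achieve (4.5) in case (a). This holds for critical models too, and for procedures that know the model and use much longer lists. We need two conditions.

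$B_1$. There is a function $g$ with $|g|\le1$ and $\int g\,dF=0$ such that $e(x)=\int g\,dG_x>0$ for all $x\in C$.

$B_2$. $\sup_x\int\lambda(x,z)^{-1}F(dz)<\infty$.

THEOREM 4.2. *Assume $A_0$, $A_1$, $B_1$ and $B_2$, and suppose that the chain is not visible. Let $D_n\subset\{1,\dots,n\}$ be any $\mathscr F_n$-measurable sets with $\mathbf P(|D_n|\le T(n)^\kappa)\to1$ for some $\kappa<3/2$. Then*
$$\frac1{T_C(n)}\sum_{t\in D_n}1_C(X_t)\to0\qquad\text{in probability.}$$

PROOF. We use sample splitting to turn a successful list into a test. Write $v=v_n$. By (3.3), after increasing $\kappa$ and discarding lists that are too long, we may assume that $1<\kappa<3/2$ and that $|D_n|\le v^\kappa$ always.

For $K\ge1$, call $t$ *good* if $e(X_t)\ge1/K$ and $\lambda(X_t,Z_t)\le K$. By the strong law over cycles, the proportion of visits to $C$ that are not good has a limit, and this limit tends to zero as $K\to\infty$. Suppose that the assertion fails. Then there are $c$, $K$ and a subsequence along which $D_n$ contains at least $cv$ good times with probability at least $c$. We work along this subsequence.

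Put $\varepsilon=(3/2-\kappa)/2$ and $\delta=v^{-1/2-\varepsilon}$, so that $\delta v^{2-\kappa}=v^\varepsilon$. Let $J_t$ be independent Bernoulli variables with mean $\delta$. Let $Z_t'=Z_t$ if $J_t=0$, and let $Z_t'$ be a fresh draw from $F$ otherwise. Compute the list $D_n'$ from $Z'$, and put
$$\Gamma_n=\sum_{t\in D_n'}J_tg(Z_t).$$

Given $X$, the law of $Z_t'$ is $(1-\delta)G_{X_t}+\delta F$. By $B_2$, its $\chi^2$ divergence from $G_{X_t}$ is at most $c_1\delta^21_C(X_t)$. Since $\delta^2T_C(n)=o_P(1)$, the total variation distance between the laws of $(X_t,Z_t)_{t\le n}$ and $(X_t,Z_t')_{t\le n}$ tends to zero. With probability at least $c-o(1)$, therefore, $D_n'$ contains at least $cv$ times that are good for $(X,Z')$.

Given $(X,Z')$, the variables $J_tg(Z_t)$ are independent, and $J_t=1$ with probability
$$\delta_t=\frac{\delta}{\delta+(1-\delta)\lambda(X_t,Z_t')}.$$
Their conditional means are $\delta_te(X_t)$. These are nonnegative, and they are at least $\delta/K^2$ at good times. Since $\mathbf E(\delta_t\mid X)=\delta$, the conditional variance of $\Gamma_n$ is at most
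$$\delta v^\kappa+\sum_{t\le n}\delta_t1_C(X_t)=O_P(\delta v^\kappa)=o_P(\delta^2v^2).$$
With $c_2=c/(2K^2)$, Chebyshev's inequality gives $\mathbf P(\Gamma_n\ge c_2\delta v)\ge c-o(1)$.

Under $\mathbf P_F$, given $Z'$, the variables $J_tg(Z_t)$ are independent and centered, are bounded by 1, and have variance at most $\delta$. Bernstein's inequality gives $\mathbf P_F(\Gamma_n\ge c_2\delta v)\le\exp(-c_3v^\varepsilon)$.

Averaging over the auxiliary randomization produces $\mathscr F_n$-measurable tests $\varphi_n\in[0,1]$ with
$$\mathbf E\varphi_n\ge c-o(1),\qquad \mathbf E_F\varphi_n\le\exp(-c_4n^{p\varepsilon}).$$
This is impossible if $\mathbf P\ll\mathbf P_F$. It is also impossible if $\gamma=1$, because then $(\mathbf E\varphi_n)^2\le(1+n/b^2)\mathbf E_F\varphi_n$ by Lemma 3.1. □

## 5. Asymptotics for some estimators

Let $\xi$ and $\eta$ be functions of $r+1$ observations, and write $\xi_t=\xi(Z_t,\dots,Z_{t+r})$ and $\eta_t=\eta(Z_t,\dots,Z_{t+r})$. We consider parameters identified by the following two conditions.

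$B_3$. $\sup_x\mathbf E_x(\xi_1^2+\eta_1^2)<\infty$ and $\mathbf E_F\eta_1^2<\infty$. There are constants $\alpha$ and $\vartheta$ with $\mathbf E_x\xi_1=\alpha+\vartheta\,\mathbf E_x\eta_1$ for all $x$.

$B_4$. The function $x\mapsto\mathbf E_x\eta_1-\mathbf E_F\eta_1$ does not change sign and is not zero $\pi$-a.e.

EXAMPLE 5.1. Let $Z_t=\theta1_C(X_t)+W_t$ with $\theta\ne0$. Suppose that the noise has mean zero, a finite fourth moment and an unknown positive density. Then $\xi=z^2$ and $\eta=z$ give $\vartheta=\theta$.

EXAMPLE 5.2. Let $Z_t=(1,\vartheta)f(X_t)+W_t$ be bivariate, so that two series share a function of a hidden trend. Suppose that $f$ is unknown, bounded, positive on $C$ and zero elsewhere, and that the noise has a positive density and finite variances. Take $\eta$ and $\xi$ to be the first and the second coordinate.

EXAMPLE 5.3. Let $b=1$, so that $C$ is an atom, and let $G_x=G$ on $C$. Suppose that a bounded $g$ with $\int g\,dF=0\ne\int g\,dG$ is known. For bounded $h$, take $\eta=g(z_0)$ and $\xi=g(z_0)h(z_1,\dots,z_r)$. By regeneration, $\alpha=0$ and $\vartheta=\mathbf Eh(Z_1,\dots,Z_r)$. Thus every finite-dimensional probability of the observed process is such a parameter.

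Let $\bar\xi$ and $\bar\eta$ be the ordinary means over $t\le n$, and define
$$\widehat\Delta_n=\sum_{t=1}^nw_t(\eta_t-\bar\eta),\qquad \widehat\vartheta_n=\widehat\Delta_n^{-1}\sum_{t=1}^nw_t(\xi_t-\bar\xi). \tag{5.1}$$
This is a ratio of Nadaraya–Watson type in which $w_t$ has replaced the kernel. For studentization, put
$$\widehat\phi_t=\xi_t-\bar\xi-\widehat\vartheta_n(\eta_t-\bar\eta),\qquad \widehat\Sigma_n=\sum_{s,t\le n,\ |s-t|\le r}w_sw_t\widehat\phi_s\widehat\phi_t.$$

THEOREM 5.1. *Assume $A_0$, $A_2$, $B_3$ and $B_4$, and suppose that the chain is visible. There are constants $\Delta\ne0$ and $\sigma^2\in[0,\infty)$ such that*
$$T(n)^{1/2}(\widehat\vartheta_n-\vartheta)\xrightarrow{d}\mathscr N(0,\sigma^2/\Delta^2). \tag{5.2}$$
*If $\sigma^2>0$, then*
$$\widehat\Sigma_n^{-1/2}\,\widehat\Delta_n(\widehat\vartheta_n-\vartheta)\xrightarrow{d}\mathscr N(0,1). \tag{5.3}$$
*When $r=0$, we have $\sigma^2>0$ unless $\xi=\alpha+\vartheta\eta$ $F$-a.e.*

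PROOF. Put $\phi_t=\xi_t-\alpha-\vartheta\eta_t$. Then $\mathbf E(\phi_t\mid\mathscr G_{t-1})=0$ and
$$\widehat\Delta_n(\widehat\vartheta_n-\vartheta)=\sum_{t\le n}w_t\phi_t-\bar\phi\sum_{t\le n}w_t. \tag{5.4}$$

*Part 1. The centering and the denominator.* We have $\mathbf E\phi_s\phi_t=0$ for $|s-t|>r$, so $\bar\phi=O_P(n^{-1/2})$. By (3.2) and (4.4), the last term of (5.4) is $o_P(T(n)^{1/2})$.

Replace $Z_t$ by a fresh draw from $F$ whenever $X_t\in C$. This gives an iid sequence. Let $\eta_t^0$ be the corresponding values of $\eta$. By (3.2), $\eta_t\ne\eta_t^0$ for only $o(n)$ indices $t\le n$, and by $B_3$, $\sum_{t\le n}(\eta_t-\eta_t^0)^2=O_P(n)$. The Cauchy–Schwarz inequality now gives $\bar\eta\to\mathbf E_F\eta_1$ in probability. By Lemma 4.3,
$$\widehat\Delta_n/T(n)\to\Delta=\int(\mathbf E_x\eta_1-\mathbf E_F\eta_1)\,\pi_w(dx)\qquad\text{in probability.}$$
Since $\pi_w$ is equivalent to $\pi$, $B_4$ implies $\Delta\ne0$.

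*Part 2. The numerator.* Put $d_t=\widetilde w_t\phi_t$, and let $U_k$ be the sum of the $d_t$ over cycle $k$. Let $\mathscr H_k$ be generated by the cycles up to number $k$. By Lemma 4.3, $\{U_k\}$ is stationary, ergodic and square integrable. Each $U_k$ is $\mathscr H_{k+r}$-measurable. Also $\mathbf E(U_k\mid\mathscr H_{k-1})=0$, because $\widetilde w_t1(t\le S)$ is $\mathscr G_{t-1}$-measurable.

Following Gordin (1969), put
$$M_k=\sum_{j=0}^r\big\{\mathbf E(U_{k-j}\mid\mathscr H_k)-\mathbf E(U_{k-j}\mid\mathscr H_{k-1})\big\}.$$
These are stationary ergodic martingale differences. Telescoping gives $\sum_{k=1}^N(U_k-M_k)=\Theta_N-\Theta_0$, where
$$\Theta_N=\sum_{j=0}^{r-1}\{U_{N-j}-\mathbf E(U_{N-j}\mid\mathscr H_N)\}$$
is stationary and square integrable. Thus $\Theta_N=o(N^{1/2})$ a.s., and
$$\sigma^2\stackrel{\rm def}{=}\mathbf EM_1^2=\mathbf EU_1^2+2\sum_{j=1}^r\mathbf EU_1U_{1+j}. \tag{5.5}$$
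Lemma 4.2 and the bound on the incomplete cycle in Lemma 4.3 give
$$\sum_{t\le n}w_t\phi_t=\sum_{k\le T(n)}M_k+o(T(n)^{1/2})\qquad\text{a.s.}$$
Now (5.2) follows from (5.4), Part 1 and Theorem A.1 in the Appendix.

*Part 3. The variance estimator.* Let $\phi'$ and $\phi''$ be any of $\phi$, $\eta$ and 1, and let $0\le j\le r$. The sum of $\widetilde w_t\widetilde w_{t+j}|\phi_t'\phi_{t+j}''|$ over cycle $k$ is at most $\overline U_k(\phi')\sum_{i=0}^r\overline U_{k+i}(\phi'')$, which is integrable.

We have $\widehat\phi_t=\phi_t+o_P(1)+o_P(1)\eta_t$, with coefficients that do not depend on $t$. The ergodic theorem and Lemma 4.2 therefore give
$$\widehat\Sigma_n/T(n)\to\mathbf E\sum_{t=1}^Sd_t\Big(d_t+2\sum_{t<s\le t+r}d_s\Big)\qquad\text{in probability.} \tag{5.6}$$
The right-hand side of (5.5) is the same expression with the inner sum extended to $t<s\le\tau_{r+1}$. For $s>t+r$, the variable $d_t\widetilde w_s1(t\le S,\ s\le\tau_{r+1})$ is $\mathscr G_{s-1}$-measurable, so the additional terms have mean zero. The limit in (5.6) is thus $\sigma^2$, which proves (5.3).

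If $r=0$, then
$$\sigma^2\ge\int\phi^2\,dF\cdot\mathbf E\sum_{t=1}^S\widetilde w_t^2\,1(X_t\notin C).$$
The last factor is positive, since $\widetilde w_t>0$ and $\pi(E\setminus C)=\infty$. □

REMARK 5.1. The rate cannot in general be improved, even if $\{X_t\}$ is observed. Consider two models with the same chain and the same $F$, whose emission laws on $C$ are within squared Hellinger distance $\varepsilon/v_n$. By (3.3), the joint laws of $(X_t,Z_t)_{t\le n}$ are within squared Hellinger distance $\varepsilon\mathbf ET_C(n)/v_n=O(\varepsilon)$. For a Gaussian shift, or for the bias of a coin, the local minimax error is therefore at least of order $v_n^{-1/2}$. This is the order of $T(n)^{-1/2}$.

## 6. Two examples with a threshold

We first give a condition under which every signal of one sign is visible. The second moment argument in the proof is essentially that of Harris and Keane (1997).

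LEMMA 6.1. *If $B_1$ holds and $\sum u_n^2=\infty$, the chain is visible.*

PROOF. Put $a_t=\mathbf Ee(X_t)$ and $s_n=\sum_{t\le n}a_t^2$, and choose $j$ with $a_j>0$. Regeneration gives $a_{t+j}\ge u_ta_j$. Hence $s_n\to\infty$ and $\sum_{t=0}^nu_t^2=O(s_n)$.

The variable $\Xi_n=\sum_{t\le n}a_te(X_t)$ has mean $s_n$. Decomposing at the first regeneration at or after time $s$ shows that $t\mapsto b\,\mathbf P(X_t\in C\mid X_s)$, $t\ge s$, is a mixture of translates of $\{u_t\}$. Since $0\le e\le1_C$, the Cauchy–Schwarz inequality gives
$$\sum_{t=s}^na_t\mathbf E\{e(X_t)\mid X_s\}\le b^{-1}s_n^{1/2}\Big(\sum_{t=0}^nu_t^2\Big)^{1/2}=O(s_n).$$
Thus $\mathbf E\Xi_n^2=O(s_n^2)$. By the Paley–Zygmund inequality, $\liminf\mathbf P(\Xi_n\ge s_n/2)>0$.

The statistic $\sum_{t\le n}a_tg(Z_t)$ is $\Xi_n+O_P(s_n^{1/2})$ under $\mathbf P$, and it is $O_P(s_n^{1/2})$ under $\mathbf P_F$. Therefore $\mathbf P$ is not absolutely continuous with respect to $\mathbf P_F$.

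It remains to exclude $\gamma=1$. Replace each $Z_t$ by a random sign $Z_t^*$ with conditional mean $g(Z_t)$. The resulting model has $\Lambda^*(x,x')=1+e(x)e(x')$, which is at least 1 and exceeds 1 on $C\times C$. The joint regenerations have renewal sequence $\{u_n^2\}$, so $\tau^*<\infty$ a.s. and $\gamma^*>1$. Since $H_m^*=\mathbf E_F(H_m\mid Z_1^*,\dots,Z_m^*)$, Jensen's inequality and Lemma 3.1(i) give $\gamma>1$. □

Consider now two families indexed by a signal strength $\theta$.

(G) $Z_t=\theta f(X_t)+W_t$ with $\theta\ge0$. The $W_t$ are iid standard normal and independent of the chain. The function $f$ is bounded, positive on $C$ and zero elsewhere.

(C) $Z_t=\pm1$ with conditional mean $\theta1_C(X_t)$, where $0\le\theta<1$. For $b=1$ this is random coin tossing.

For $\theta>0$ both satisfy $B_1$, with $g$ the sign function, and $B_2$.

THEOREM 6.1. *Assume $A_1$. In each family there is a threshold $\theta_c$, finite for* (G) *and at most* 1 *for* (C), *with the following properties for $\theta$ in the parameter set.*

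(i) *The chain is visible if and only if $\theta>\theta_c$.*

(ii) *$\mathbf P\ll\mathbf P_F$ for $\theta<\theta_c$. This also holds at $\theta=\theta_c$ if $\gamma\ne1$ there.*

(iii) *$\theta_c=0$ if and only if $\sum u_n^2=\infty$.*

PROOF. Let $\theta<\theta'$ and $\rho=\theta/\theta'$. Data with strength $\theta$ can be generated from data with strength $\theta'$ by a randomization that preserves $\mathbf P_F$. In (G), multiply by $\rho$ and add normal noise of variance $1-\rho^2$. In (C), replace each sign by a fair one with probability $1-\rho$. Hence absolute continuity at $\theta'$ implies absolute continuity at $\theta$.

The kernel $\Lambda$ is $\exp\{\theta^2f(x)f(x')\}$ in (G) and $1+\theta^21_C(x)1_C(x')$ in (C). It is strictly increasing in $\theta$ on $C\times C$ and equals 1 elsewhere. Thus $\gamma$ is nondecreasing in $\theta$, and it equals 1 for at most one value. It follows that visibility at $\theta$ implies visibility at $\theta'$.

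The first probability in (3.9) is continuous in $\theta$. By Corollary 4.1, the set of visible values is therefore open. It does not contain 0, and this proves (i), with $\theta_c$ the right endpoint of the parameter set if no value is visible.

For $\theta<\theta_c$, choose a noncritical $\theta'\in(\theta,\theta_c)$. Absolute continuity holds at $\theta'$ by (i), and hence at $\theta$. The assertion at $\theta_c$ follows directly from (i). This proves (ii).

In (G), choose $m$ and $\varepsilon>0$ with $\mathbf P(Y_m=1,\ f(X_m)\ge\varepsilon)=3a>0$. For large $\theta$, the set $\{z_m>\theta\varepsilon\}$ satisfies (3.9) with $d=12/p$. Hence $\theta_c<\infty$.

If $\sum u_n^2=\infty$, then $\theta_c=0$ by Lemma 6.1. Otherwise $\mathbf P(\tau^*<\infty)<1$. The number of joint visits to $C$ up to $\tau^*$ exceeds $j$ with probability at most $(1-b^2)^j$. By dominated convergence, $\gamma\to\mathbf P(\tau^*<\infty)$ as $\theta\downarrow0$, and Lemma 3.1(ii) gives $\theta_c>0$. □

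Under $A_2$ with $\beta>1/2$ we have $\sum_{t\le n}u_t^2\ge\{\mathbf ET(n)\}^2/n\to\infty$, so $\theta_c=0$. For a Gaussian random walk and a bounded interval $C$, (3.1) and $A_2$ hold with $\beta=1/2$ [Karlsen and Tjøstheim (2001), Example 3.1 and Section 6]. Here $u_n\sim cn^{-1/2}$, so again $\theta_c=0$. The visits of a hidden Gaussian random walk can thus be located in the sense of (4.5), however small $\theta>0$ is.

Under $A_2$, Theorem 5.1 applies to $\theta$ itself in two cases. The first is (G) with $f=1_C$, by Example 5.1. The second is random coin tossing with one known value $u_r>0$, $r\ge1$, by Example 5.3 with $g(z)=z$ and $h=z_r/u_r$. In both cases a single estimator has the rate $T(n)^{-1/2}$ at every $\theta>\theta_c$. For $0<\theta<\theta_c$, no estimator is consistent at both 0 and $\theta$.

We have not decided whether a critical model can be singular, although Theorem 4.2 shows that its visits cannot be located under $B_1$ and $B_2$. Nor do we claim efficiency or good finite sample behavior for (5.1). The weights were chosen to work for all models at once, and the constant in (4.4) may be very small.

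## APPENDIX

The following theorem extends the stochastic normalization of Karlsen and Tjøstheim (2001) to martingale differences that may depend on all earlier cycles. As there, and in Kasahara (1984), the point is that the Gaussian and the stable limits are independent.

We use this conditioning principle [Jakubowski (1986)]. If $\{\zeta_{nk}\}$ is an adapted array with finite rows and $\prod_k\mathbf E(e^{i\zeta_{nk}}\mid\mathscr H_{k-1})$ converges in probability to a nonzero constant, then $\mathbf E\exp(i\sum_k\zeta_{nk})$ converges to the same constant.

THEOREM A.1. *Assume $A_2$. Let $M_k$ be a fixed function of the cycles $k,k-1,\dots$, with $\mathbf E(M_k\mid\mathscr H_{k-1})=0$ and $\mathbf EM_k^2=\sigma^2<\infty$. Then*
$$T(n)^{-1/2}\sum_{k=1}^{T(n)}M_k\xrightarrow{d}\mathscr N(0,\sigma^2).$$

PROOF. Write $v=v_n$, $S_k=\tau_k-\tau_{k-1}$ and $\Pi_n(s)=v^{-1/2}\sum_{k\le vs}M_k$. By the invariance principle for stationary ergodic martingale differences [Billingsley (1968), Theorem 23.1], $\Pi_n$ converges weakly to a Brownian motion $\Pi$ with variance parameter $\sigma^2$.

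By Karamata's theorem, $v\,\mathbf P(S>n)\to1-\beta$. Hence, for fixed $s>0$, $\tau_{\lfloor vs\rfloor}/n$ converges in law to $s^{1/\beta}\Upsilon$, where $\Upsilon$ is a positive $\beta$-stable variable.

We show that the two limits are independent. Let $a$ be a step function with compact support, let $\omega$ be real, and put
$$\zeta_k'=v^{-1/2}a(k/v)M_k,\qquad \zeta_k''=\omega1(k\le vs)S_k/n.$$
Taylor's formula gives
$$\mathbf E(e^{i\zeta_k'}\mid\mathscr H_{k-1})=1-\frac{a^2(k/v)}{2v}\,\mathbf E(M_k^2\mid\mathscr H_{k-1})+r_{nk},$$
with $\mathbf E|r_{nk}|=o(1/v)$ uniformly in $k$. By the ergodic theorem, the product of these factors tends in probability to $\exp(-\frac12\sigma^2\int a^2)$.

Since $S_k$ is independent of $\mathscr H_{k-1}$,
$$\mathbf E(e^{i\zeta_k'+i\zeta_k''}\mid\mathscr H_{k-1})-\mathbf E(e^{i\zeta_k'}\mid\mathscr H_{k-1})\,\mathbf Ee^{i\zeta_k''}=\mathbf E\big\{(e^{i\zeta_k'}-1)(e^{i\zeta_k''}-\mathbf Ee^{i\zeta_k''})\mid\mathscr H_{k-1}\big\}.$$
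Recall that $\mathbf E\min(1,S_1/n)=1/v$. For every $K$, the sum over $k$ of the $L^1$ norms of these differences is at most
$$cv^{1/2}\,\mathbf E\{|M_1|\min(1,S_1/n)\}+cv^{-1/2}\le c(K+1)v^{-1/2}+c\,\{\mathbf E(M_1^2;|M_1|>K)\}^{1/2}.$$
This tends to zero as $n\to\infty$ and then $K\to\infty$. All factors have modulus at most 1, so the product of the joint conditional characteristic functions converges in probability to the product of the Gaussian and the stable characteristic functions. By the conditioning principle and tightness, $(\Pi_n,\tau_{\lfloor vs\rfloor}/n)$ converges to an independent pair.

Finally, $\{T(n)<\lfloor vs\rfloor\}=\{\tau_{\lfloor vs\rfloor}>n\}$, and $\Upsilon$ has a continuous law. Hence $(\Pi_n,T(n)/v)$ converges to $(\Pi,\Upsilon^{-\beta})$ with independent components. By the continuous mapping theorem, the normalized sum converges to $\Pi(\Upsilon^{-\beta})/\Upsilon^{-\beta/2}$, whose law is $\mathscr N(0,\sigma^2)$. □
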